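\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Lv}{\mathcal{L}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title{Sharp Linear Rates of the Scaled Gradient Non-monotone Line Search Method
for Constrained Strongly Quasiconvex Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the scaled gradient modified non-monotone line search method of Ansari, Babu, Sahu and Yao for minimizing a smooth strongly quasiconvex function with modulus $\gamma$ over a closed convex subset of $\R^n$. They obtained linear convergence with a factor $1-c\gamma^2$, under a direction assumption which forces the gradient to vanish at the solution. We remove this assumption and improve the factor to $1-c_n\gamma$, for arbitrary scaling matrices with eigenvalues in $[1/\mu,\mu]$. The order $\gamma$ is optimal for the method. The proof rests on an inequality for the convex hulls of the tails of a sequence in $\R^n$. We also establish the dimension-free factor $1-c\gamma^2/(\gamma+(\mu-1)^2)$. For each $\mu\in(1,2]$ and all small $\gamma$, an example in dimension $\mathcal O(\log(1/\gamma))$ shows that this factor is optimal up to the value of $c$.
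\end{abstract}

\noindent\textbf{AMS classification:} 90C26; 49M37; 65K05; 65Y20

\section{Introduction}\label{S1}

A line search method generates iterates $x_{k+1}=x_k+\lambda_kd_k$. Its speed depends on the direction $d_k$ and on the rule that accepts the step size $\lambda_k$. Grippo et al.\ \cite{GLL86} allowed this rule to accept an increase of the objective function, by comparing the trial value with the largest of several earlier values. Zhang and Hager \cite{ZH04} compared it with a weighted average instead. The variant used below is due to Gu and Mo \cite{GM08} and Ou and Liu \cite{OL17}.

Our subject is the problem
\begin{equation}\label{P}
\min_{x\in K}f(x),
\end{equation}
where $K\subseteq\R^n$ is nonempty, closed and convex, and $f:K\to\R$ is strongly quasiconvex with modulus $\gamma$ and has an $L$-Lipschitz gradient. We denote the solution by $x^*$ and put $f^*=f(x^*)$ and $\Delta_0=f(x_0)-f^*$.

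The scaled gradient projection method of Bonettini et al.\ \cite{BZZ09} computes $d_k$ in a metric given by a matrix $\D_k$. This matrix may change at every step, provided that its eigenvalues stay in $[1/\mu,\mu]$. For convex objectives, convergence rates were given by Bonettini and Prato \cite{BP15} and by Yan et al.\ \cite{YWH18}. Ansari et al.\ \cite{ABSY26} combined such directions with the rule of \cite{OL17}. Their main result \cite[Theorem 4.1]{ABSY26} is the estimate $f(x_k)-f^*\le\theta^k\Delta_0$ for problem \eqref{P}, in which $1-\theta$ is of order $\gamma^2$ when the other data are fixed. It requires the direction assumption
\begin{equation}\label{DA}
\nabla f(x_k)^\top d_k\le-c_0\|\nabla f(x_k)\|^2,\quad\forall k\ge0,
\end{equation}
for some $c_0>0$. This assumption implies $\nabla f(x_k)\to0$, so it excludes every problem with $\nabla f(x^*)\ne0$.

More is known for methods without scaling. Lara et al.\ \cite{LMV24} obtained the factor $1-\gamma^2/(4L^2)$ for unconstrained gradient descent. Recently, Marques Alves et al.\ \cite[Corollary 4.3]{AGP26} obtained a factor $1-c\gamma/L$ for problem \eqref{P} by Tseng's forward-backward-forward method. Their proof shows that the distance to $x^*$ decreases at every step. This property is lost when the metric varies, and to our knowledge no rate of order $\gamma$ was available for freely varying scalings.

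In this paper, we determine how the rate of the method of \cite{ABSY26} depends on $\gamma$. We do not assume \eqref{DA}, and the matrices $\D_k$ need not converge or vary slowly. In the following summary, the constants depend on $L$ and on the parameters of the method, and only $C_n$ depends on $n$.
\begin{itemize}
\item[(i)] In every dimension, $\gamma^2$ can be replaced by the optimal order $\gamma$ (Theorem \ref{main}):
\[
f(x_k)-f^*\le\frac{C_n}{\gamma}\Big(1-\frac{\gamma}{C_n}\Big)^k\Delta_0 .
\]
\item[(ii)] Uniformly in the dimension (Theorem \ref{free}),
\[
f(x_k)-f^*\le\Big(1-\frac{c\gamma^2}{\gamma+(\mu-1)^2}\Big)^k\big(\Delta_0+\|x_0-x^*\|^2\big).
\]
\item[(iii)] For every $\mu\in(1,2]$ and all small $\gamma$, admissible scalings can keep $f(x_k)-f^*\ge\frac34\Delta_0$ during $c(\mu-1)^2/\gamma^2$ iterations, in a dimension that is logarithmic in $1/\gamma$ (Theorem \ref{lower}). Thus (ii) is sharp, and the constant in (i) must depend on $n$.
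\end{itemize}

For (i), we replace the distance to $x^*$ by the length of the remaining trajectory. Length bounds of this kind go back to Manselli and Pucci \cite{MP91}, who treated steepest descent curves of quasiconvex functions through the convex hulls of their tails. They were extended to self-contracted curves by Daniilidis et al.\ \cite{DDDL15} and, in arbitrary finite-dimensional norms, by Stepanov and Teplitskaya \cite{ST17}; see \cite{DDD19} for relaxed notions and \cite{GBR21} for gradient descent. Scaled non-monotone iterates need not be self-contracted, so we prove an inequality that holds for every finite sequence (Proposition \ref{geo}).

Section \ref{S2} fixes the notation. Section \ref{S3} states the method and proves its convergence without \eqref{DA}. The two rates are proved in Section \ref{S4}, and the examples showing their sharpness are given in Section \ref{S5}.

\section{Preliminaries}\label{S2}

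We write $\|\cdot\|$ for the Euclidean norm and for the induced matrix norm, and we put $a_+=\max\{a,0\}$. For $\mu\ge1$, the set $\mathfrak D_\mu$ consists of the symmetric matrices whose eigenvalues lie in $[1/\mu,\mu]$. If $\D\in\mathfrak D_\mu$, then $\D^{-1}\in\mathfrak D_\mu$ and $\|\D^{-1}-I\|\le\mu-1$. The projection $y=P_{K,\D}(x)$ minimizes $(y-x)^\top\D(y-x)$ over $K$, and it satisfies
\begin{equation}\label{proj}
(y-x)^\top\D(y-w)\le0,\quad\forall w\in K.
\end{equation}

\begin{definition}[Polyak \cite{P66}]
A function $f:K\to\R$ is strongly quasiconvex with modulus $\gamma>0$ if
\[
f(tw+(1-t)x)\le\max\{f(w),f(x)\}-\frac\gamma2t(1-t)\|x-w\|^2,\quad\forall x,w\in K,\ \forall t\in[0,1].
\]
\end{definition}

Such a function has convex sublevel sets, and the choice $t=1/2$ gives
\begin{equation}\label{mid}
f\Big(\frac{x+w}2\Big)\le\max\{f(x),f(w)\}-\frac\gamma8\|x-w\|^2 .
\end{equation}
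If $f$ is differentiable, then letting $t\downarrow0$ gives the classical implication (see \cite{LMV24})
\begin{equation}\label{sq}
f(w)\le f(x)\quad\Rightarrow\quad\nabla f(x)^\top(x-w)\ge\frac\gamma2\|x-w\|^2 .
\end{equation}
By \eqref{sq}, the sublevel sets are bounded. Hence \eqref{P} has a solution, which is unique by \eqref{mid}. Finally, if $\nabla f$ is $L$-Lipschitz on $K$, then
\begin{equation}\label{desc}
|f(w)-f(x)-\nabla f(x)^\top(w-x)|\le\frac L2\|w-x\|^2,\quad\forall x,w\in K.
\end{equation}

\section{The Non-monotone Method and Its Convergence Analysis}\label{S3}

We fix parameters
\[
0<\alpha_{\min}\le\alpha_{\max},\quad 0<s_{\min}\le1\le s_{\max},\quad 0\le\eta_{\max}<1,\quad
\beta,\delta_1\in(0,1),\quad\delta_2\ge0,\quad\bar\mu\ge2,
\]
and we let $\mu\in[1,\bar\mu]$.

\begin{algorithm}[Scaled gradient modified non-monotone method (SGM) \cite{ABSY26}]\label{alg}
Take $x_0\in K$ and put $\T_0=f(x_0)$. For $k=0,1,\dots$, perform the following steps.

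\noindent{\sc Step 1:} Pick $\alpha_k\in[\alpha_{\min},\alpha_{\max}]$ and $\D_k\in\mathfrak D_\mu$, and put
\[
y_k=P_{K,\D_k^{-1}}\big(x_k-\alpha_k\D_k\nabla f(x_k)\big),\qquad d_k=y_k-x_k.
\]
{\sc Step 2:} Pick $s_k\in[s_{\min},s_{\max}]$ with $x_k+s_kd_k\in K$. Let $\lambda_k$ be the first of the numbers $s_k,s_k\beta,s_k\beta^2,\dots$ for which
\begin{equation}\label{arm}
f(x_k+\lambda_kd_k)\le\T_k+\delta_1\lambda_k\nabla f(x_k)^\top d_k-\delta_2\lambda_k^2\|d_k\|^2 .
\end{equation}
{\sc Step 3:} Pick $\eta_{k+1}\in[0,\eta_{\max}]$, and put
\[
x_{k+1}=x_k+\lambda_kd_k,\qquad\T_{k+1}=\eta_{k+1}\T_k+(1-\eta_{k+1})f(x_{k+1}).
\]
\end{algorithm}

\begin{remark}
The trial step in \cite{ABSY26} is $\hat s_k=-\nabla f(x_k)^\top d_k/\|d_k\|^2$. It is at least $1/(\mu\alpha_{\max})$ by Proposition \ref{basic}(a) below, and it is at most $1/c_0$ under \eqref{DA}. When $\hat s_k>1$, the trial point may leave the domain $K$ of $f$. With suitable $s_{\min}$ and $s_{\max}$, Algorithm \ref{alg} therefore includes every run of the original method that satisfies \eqref{DA} and has feasible trial points. It also includes the choices $s_k=\min\{1,\hat s_k\}$ and $s_k=1$, which are always feasible. We omit the stopping test $d_k=0$, since the estimates below remain true in that case.
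\end{remark}

Our only assumptions are the following.
\begin{itemize}
\item[(A1)] $f$ is strongly quasiconvex on $K$ with modulus $\gamma\in(0,1]$.
\item[(A2)] $f$ is differentiable and $\nabla f$ is $L$-Lipschitz on $K$.
\end{itemize}
The bound $\gamma\le1$ is harmless, because a modulus may always be decreased. The letters $c$ and $C$ denote positive constants, which may change from line to line. They depend only on $L$ and on the parameters fixed above, and in particular not on $\gamma$, $\mu$, $n$, $K$ or $x_0$. We write
\[
g_k=\nabla f(x_k),\qquad\pi_k=-g_k^\top d_k,\qquad\Lv_k=\{w\in K:f(w)\le\T_k\}.
\]
The first proposition collects standard properties of the method; compare \cite{ABSY26,BZZ09}.

\begin{proposition}\label{basic}
Under {\rm(A2)}, the following assertions hold for all $k\ge0$.
\begin{itemize}
\item[\rm(a)] $\|d_k\|^2\le\mu\alpha_{\max}\pi_k$, and
\begin{equation}\label{vi}
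\alpha_kg_k^\top(x_k-w)\le\alpha_k\pi_k-d_k^\top\D_k^{-1}(x_k-w),\quad\forall w\in K.
\end{equation}
\item[\rm(b)] The line search ends with $\lambda_k\ge c$, and $f(x_{k+1})\le\T_{k+1}\le\T_k$. In particular, $x_j\in\Lv_k$ for all $j\ge k$.
\item[\rm(c)] The number $\sigma_k=(\T_k-f(x_{k+1}))^{1/2}$ satisfies
\[
\pi_k+\|d_k\|^2+\|x_{k+1}-x_k\|^2\le C\sigma_k^2,\qquad(1-\eta_{\max})\sigma_k^2\le\T_k-\T_{k+1}\le\sigma_k^2 .
\]
\end{itemize}
\end{proposition}

\begin{proof}
(a) By \eqref{proj}, $(\D_k^{-1}d_k+\alpha_kg_k)^\top(x_k+d_k-w)\le0$ for $w\in K$. Taking $w=x_k$ gives the first inequality. Dropping the term $d_k^\top\D_k^{-1}d_k\ge0$ gives \eqref{vi}.

(b) Suppose inductively that $f(x_k)\le\T_k$. By \eqref{desc} and (a), condition \eqref{arm} holds for every step size $\lambda\le s_k$ with $\lambda(L/2+\delta_2)\bar\mu\alpha_{\max}\le1-\delta_1$. Hence
\[
\lambda_k\ge\min\Big\{s_{\min},\frac{\beta(1-\delta_1)}{(L/2+\delta_2)\bar\mu\alpha_{\max}}\Big\}.
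\]
Moreover, \eqref{arm} gives $f(x_{k+1})\le\T_k$, and $\T_{k+1}$ lies between these two numbers.

(c) By \eqref{arm}, $\sigma_k^2\ge\delta_1\lambda_k\pi_k$. Together with (a), (b) and $\lambda_k\le s_{\max}$, this gives the first estimate. The second follows from $\T_k-\T_{k+1}=(1-\eta_{k+1})\sigma_k^2$.
\end{proof}

The next two estimates take the place of the direction assumption.

\begin{proposition}\label{two}
Under {\rm(A1)} and {\rm(A2)}, the following assertions hold for all $k\ge0$.
\begin{itemize}
\item[\rm(a)] $\T_k-f(w)\le C(\sigma_k+\|x_k-w\|)^2$ for all $w\in K$.
\item[\rm(b)] $\diam\Lv_k\le C\sigma_k/\gamma$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) By \eqref{vi} and Proposition \ref{basic}(c),
\begin{equation}\label{vi2}
g_k^\top(x_k-w)\le C\big(\sigma_k^2+\sigma_k\|x_k-w\|\big),\quad\forall w\in K.
\end{equation}
Since $\pi_k\ge0$, inequality \eqref{desc} gives $\T_k=\sigma_k^2+f(x_{k+1})\le f(x_k)+C\sigma_k^2$. It also gives $f(x_k)-f(w)\le g_k^\top(x_k-w)+\frac L2\|x_k-w\|^2$. Adding these two bounds and using \eqref{vi2} proves (a).

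(b) Let $w\in\Lv_k$, $r=\|x_k-w\|$ and $w'=(x_k+w)/2$. If $f(w')>f(x_k)$, then \eqref{mid} gives $\gamma r^2/8\le\T_k-f(x_k)\le C\sigma_k^2$. If $f(w')\le f(x_k)$, then \eqref{sq} and \eqref{vi2}, applied to $w'$, give $\gamma r^2/8\le C(\sigma_k^2+\sigma_kr)$. Since $\gamma\le1$, both cases yield $r\le C\sigma_k/\gamma$.
\end{proof}

An error bound argument in the manner of Luo and Tseng \cite{LT93} now extends the estimate of \cite{ABSY26} to all problems \eqref{P}.

\begin{theorem}\label{slow}
Under {\rm(A1)} and {\rm(A2)}, every sequence generated by Algorithm {\rm\ref{alg}} satisfies
\[
f(x_k)-f^*\le\T_k-f^*\le(1-c\gamma^2)^k\Delta_0,\quad\forall k\ge0,
\]
and $\sum_k\sigma_k<\infty$.
\end{theorem}

\begin{proof}
Both $x_k$ and $x^*$ lie in $\Lv_k$. Hence Propositions \ref{two} and \ref{basic}(c) give
\[
\T_k-f^*\le C\sigma_k^2/\gamma^2\le C(\T_k-\T_{k+1})/\gamma^2 .
\]
This proves the first claim. The second follows from $\sigma_k^2\le\T_k-f^*$.
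\end{proof}

\section{R-linear Convergence with the Optimal Order}\label{S4}

We begin with a geometric inequality that involves no objective function.

\begin{proposition}\label{geo}
For every $n\ge1$ and $\varepsilon\in(0,1]$ there is a number $A(n,\varepsilon)$ such that all finite sequences $z_0,\dots,z_N$ in $\R^n$ satisfy
\[
\sum_{k<N}\dist\big(z_k,\conv\{z_j:j>k\}\big)\le A(n,\varepsilon)\diam\{z_0,\dots,z_N\}+\varepsilon\sum_{k<N}\|z_{k+1}-z_k\|.
\]
\end{proposition}

\begin{proof}
Let $h_k$ be the $k$th term on the left, and let $l_k=\|z_{k+1}-z_k\|$, so that $h_k\le l_k$. If $h_k>0$, projection onto the convex hull gives a unit vector $\nu_k$ with
\begin{equation}\label{normal}
\nu_k^\top(z_k-z_j)\ge h_k,\quad\forall j>k.
\end{equation}
If $h_k=0$, put $\nu_k=0$, so that \eqref{normal} still holds. For an interval of integers $I\subseteq\{0,\dots,N-1\}$, let
\[
h(I)=\sum_{k\in I}h_k,\qquad l(I)=\sum_{k\in I}l_k,\qquad\mathcal N(I)=\conv\big(\{0\}\cup\{\nu_k:k\in I\}\big).
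\]
We say that a vector $u$ \emph{separates $I$ with margin $b$} if $u\in\mathcal N(I)$ and there is $p\in I$ with $u^\top(z_p-z_j)\ge b$ for all $j>\max I$. Such a vector separates every interval containing $I$ with the same margin. We prove the following statement by induction on $r$.

\medskip
\noindent{\sc Claim.} \emph{For $0\le r\le n$ and $\varepsilon\in(0,1]$ there is $\tau=\tau(r,\varepsilon)\in(0,1)$ with the following property. If $h(I)\ge\varepsilon l(I)>0$, and all $\nu_k$ with $k\in I$ lie within distance $\tau$ of one $r$-dimensional linear subspace, then some vector separates $I$ with margin $\tau l(I)$.}
\medskip

For $r=0$, take $\tau=1/2$. The hypothesis then never holds, because some $\nu_k$ is a unit vector. For $r\ge1$, put
\[
\tau'=\tau\Big(r-1,\frac\varepsilon4\Big),\qquad c_1=\frac{\varepsilon\tau'}4,\qquad c_2=\frac1{r!}\Big(\frac{c_1\tau'}{16}\Big)^r,\qquad\tau=\frac{c_1c_2\varepsilon}{24}\le\frac{\tau'}2 .
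\]
Let $I$ satisfy the hypothesis with a subspace $V$, and let $\Pi$ be the orthogonal projection onto $V$.

Call an interval \emph{flat} if its vectors $\nu_k$ lie within distance $\tau'$ of one $(r-1)$-dimensional subspace. Cut $I$ from left to right into pieces, each time removing the shortest initial interval that is not flat, until a flat and possibly empty last piece remains. Every nonempty piece is flat once its last index is deleted. Call a piece $J$ \emph{dense} if $h(J)\ge\frac\varepsilon2l(J)>0$. The other pieces contribute at most $\frac\varepsilon2l(I)$ to $h(I)$. Therefore
\begin{equation}\label{dense}
\sum_{J\text{ dense}}l(J)\ge\sum_{J\text{ dense}}h(J)\ge\frac\varepsilon2l(I).
\end{equation}

\noindent{\sc Step 1:} \emph{Every dense piece $J$ is separated with margin $c_1l(J)$ by some vector $u_J$.}
Let $k=\max J$ and $J'=J\setminus\{k\}$. If $h_k\ge\frac\varepsilon4l(J)$, take $u_J=\nu_k$. Otherwise $l(J')\ge h(J')\ge\frac\varepsilon4l(J)\ge\frac\varepsilon4l(J')$. The induction hypothesis then applies to the flat interval $J'$ and gives the margin $\tau'l(J')\ge c_1l(J)$.

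If the flat last piece $J$ is dense and $l(J)\ge\frac\varepsilon4l(I)$, Step 1 already proves the claim. By \eqref{dense}, we may therefore assume that the dense pieces that are not flat have total length at least $\frac\varepsilon4l(I)$.

\smallskip
\noindent{\sc Step 2:} \emph{A dense piece $J$ that is not flat is separated by many vectors.}
For $k,p\in J$ and $j>\max J$, inequality \eqref{normal} gives $\nu_k^\top(z_p-z_j)\ge\nu_k^\top(z_p-z_k)\ge-l(J)$. The lower bound $-l(J)$ then holds with any element of $\mathcal N(J)$ in place of $\nu_k$. Hence every vector in
\[
G_J=\Big(1-\frac{c_1}4\Big)u_J+\frac{c_1}4\mathcal N(J)\subseteq\mathcal N(J)
\]
separates $J$ with margin $\frac{c_1}2l(J)$.

Let $e\in V$ be a unit vector. Since $J$ is not flat, some $k\in J$ satisfies
\[
\tau'<\dist(\nu_k,V\cap e^\perp)\le|e^\top\nu_k|+\tau,
\]
and so $|e^\top\Pi\nu_k|>\tau'/2$. We can thus choose successively $r$ of the vectors $\Pi\nu_k$, $k\in J$, each at distance more than $\tau'/2$ from the span of the preceding ones. Together with $0$, they are the vertices of a simplex in $\Pi\mathcal N(J)$ of $r$-dimensional volume at least $(\tau'/2)^r/r!$. The unit ball of $V$ contains $\Pi G_J$ and has volume at most $2^r$. Consequently, $\Pi G_J$ fills at least the fraction $c_2$ of this ball.

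\smallskip
\noindent{\sc Step 3:} \emph{Many pieces have almost the same separating vector.}
Averaging over the unit ball of $V$, we find a point $v\in V$ and pieces $J_1,\dots,J_m$ as in Step 2, listed from left to right, such that
\[
v\in\Pi G_{J_i}\quad(1\le i\le m),\qquad\sum_{i=1}^ml(J_i)\ge\frac{c_2\varepsilon}4l(I).
\]
Choose $u_i\in G_{J_i}$ with $\Pi u_i=v$, and let $p_i\in J_i$ be the index in the definition of separation. Each $u_i$ lies within distance $\tau$ of $V$, so $\|u_i-u_m\|\le2\tau$. For every $j>\max I$, we obtain
\begin{align*}
u_m^\top(z_{p_1}-z_j)
&\ge\sum_{i<m}u_i^\top(z_{p_i}-z_{p_{i+1}})+u_m^\top(z_{p_m}-z_j)-2\tau\sum_{i<m}\|z_{p_i}-z_{p_{i+1}}\|\\
&\ge\frac{c_1}2\sum_{i=1}^ml(J_i)-2\tau l(I)\ \ge\ \tau l(I).
\end{align*}
This proves the claim.

Finally, take $r=n$ and $I=\{0,\dots,N-1\}$, so that the condition on the $\nu_k$ is void. Either $h(I)\le\varepsilon l(I)$, or the claim applies. In the second case the separating vector has norm at most $1$, so $\diam\{z_0,\dots,z_N\}\ge\tau l(I)\ge\tau h(I)$. Thus $A(n,\varepsilon)=1/\tau(n,\varepsilon)$ has the required property.
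\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $K\subseteq\R^n$ be nonempty, closed and convex, and let {\rm(A1)} and {\rm(A2)} hold. There is a constant $C_n$, depending only on $n$, $L$ and the fixed parameters, such that every sequence generated by Algorithm {\rm\ref{alg}} satisfies
\[
\frac\gamma8\|x_k-x^*\|^2\le f(x_k)-f^*\le\frac{C_n}\gamma\Big(1-\frac\gamma{C_n}\Big)^k\Delta_0,\quad\forall k\ge0.
\]
\end{theorem}

\begin{proof}
The first inequality follows from \eqref{mid}. Put $S_k=\sum_{j\ge k}\sigma_j$, which is finite by Theorem \ref{slow}. Let $m$ be a positive integer, to be chosen later, and put $\rho_j=\dist(x_j,\Lv_{j+m})$. We apply Proposition \ref{two}(a) to the point of $\Lv_{j+m}$ nearest to $x_j$. With Proposition \ref{basic}(c) and the Cauchy--Schwarz inequality, this gives
\[
\frac{1-\eta_{\max}}m\Big(\sum_{i=j}^{j+m-1}\sigma_i\Big)^2\le\T_j-\T_{j+m}\le C(\sigma_j+\rho_j)^2 .
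\]
Take square roots and sum over $j\ge k$. Each $\sigma_i$ with $i\ge k+m$ occurs $m$ times on the left, so
\begin{equation}\label{gain}
\sqrt m\,S_{k+m}\le C\Big(S_k+\sum_{j\ge k}\rho_j\Big).
\end{equation}

Split $\{x_j\}_{j\ge k}$ into $m$ subsequences according to the residue of $j$ modulo $m$. Each subsequence lies in $\Lv_k$, and its length is at most $CS_k$ by Proposition \ref{basic}(c). The terms that follow $x_j$ in its subsequence belong to the convex set $\Lv_{j+m}$. Hence the distance from $x_j$ to their convex hull is at least $\rho_j$. Applying Proposition \ref{geo} with $\varepsilon=1/m$ to the finite initial parts of these subsequences and adding, we get
\[
\sum_{j\ge k}\rho_j\le mA(n,1/m)\diam\Lv_k+CS_k .
\]
Together with \eqref{gain}, this yields
\[
\sqrt m\,S_{k+m}\le C'S_k+C'mA(n,1/m)\diam\Lv_k,
\]
where $C'$ is independent of $m$. Fix $m=\lceil4C'^2\rceil$. Then $S_{k+m}\le\frac12S_k+A_n\diam\Lv_k$ with $A_n=mA(n,1/m)$, that is,
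\begin{equation}\label{tail}
S_k\le2(S_k-S_{k+m})+2A_n\diam\Lv_k,\quad\forall k\ge0.
\end{equation}

By Proposition \ref{two}(b), $\diam\Lv_k\le C\sigma_k/\gamma\le C(S_k-S_{k+m})/\gamma$. Hence \eqref{tail} gives $S_{k+m}\le(1-\gamma/B_n)S_k$ with $B_n=2+2CA_n$. Since $\{S_k\}$ is non-increasing,
\[
S_k\le\Big(1-\frac\gamma{B_n}\Big)^{\lfloor k/m\rfloor}S_0\le2\Big(1-\frac\gamma{mB_n}\Big)^kS_0 .
\]
Next, $\sigma_j^2\le\Delta_0$ for all $j$, and \eqref{mid} gives $(\diam\Lv_0)^2\le8\Delta_0/\gamma$. So \eqref{tail} with $k=0$ yields $S_0\le(2m+6A_n)\sqrt{\Delta_0/\gamma}$. Finally, $\T_j\to f^*$ by Theorem \ref{slow}, and therefore
\[
f(x_k)-f^*\le\sum_{j\ge k}(\T_j-\T_{j+1})\le\sum_{j\ge k}\sigma_j^2\le S_k^2 .
\]
The theorem follows with $C_n=\max\{mB_n,4(2m+6A_n)^2\}$.
\end{proof}

The next estimate does not involve the dimension.

\begin{theorem}\label{free}
Under {\rm(A1)} and {\rm(A2)}, every sequence generated by Algorithm {\rm\ref{alg}} satisfies
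\[
f(x_k)-f^*\le\Big(1-\frac{c\gamma^2}{\gamma+(\mu-1)^2}\Big)^k\big(\Delta_0+\|x_0-x^*\|^2\big),\quad\forall k\ge0.
\]
\end{theorem}

\begin{proof}
Put $e_k=x_k-x^*$. From \eqref{vi} with $w=x^*$, \eqref{sq} and Young's inequality,
\begin{align*}
d_k^\top e_k&\le\alpha_k\pi_k-\frac{\alpha_k\gamma}2\|e_k\|^2+(\mu-1)\|d_k\|\|e_k\|\\
&\le\alpha_k\pi_k-\frac{\alpha_k\gamma}4\|e_k\|^2+\frac{(\mu-1)^2}{\alpha_k\gamma}\|d_k\|^2 .
\end{align*}
Expanding $\|e_k+\lambda_kd_k\|^2$ and using Proposition \ref{basic}, we obtain
\[
\|e_{k+1}\|^2\le(1-c\gamma)\|e_k\|^2+H(\T_k-\T_{k+1}),\qquad H=C\Big(1+\frac{(\mu-1)^2}\gamma\Big)\ge1.
\]
Hence $V_k=\|e_k\|^2+2H(\T_k-f^*)$ satisfies $V_k-V_{k+1}\ge c\gamma(\|e_k\|^2+\sigma_k^2)$. On the other hand, Proposition \ref{two}(a) gives $V_k\le CH(\|e_k\|^2+\sigma_k^2)$. Thus $V_{k+1}\le(1-c\gamma/H)V_k$. The result follows from $f(x_k)-f^*\le V_k/(2H)$.
\end{proof}

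\begin{remark}
The recursion for $V_k$ uses only the current matrix $\D_k$. Hence the dimension-free factor $1-c\gamma$ holds from any index after which $\D_k\in\mathfrak D_{1+\sqrt\gamma}$. This covers all scalings that tend to the identity, however slowly.
\end{remark}

\section{Worst-case Examples}\label{S5}

We now show that the orders in Theorems \ref{main} and \ref{free} are attained.

\subsection{A quadratic function}

\begin{example}
Let $K=\R^n$, $f(x)=\frac\gamma2\|x\|^2$ and $\D_k=I$. Then $x_{k+1}=(1-\lambda_k\alpha_k\gamma)x_k$. For small $\gamma$, it follows that $f(x_k)-f^*\ge(1-s_{\max}\alpha_{\max}\gamma)^{2k}\Delta_0$. So the order $\gamma$ in the factor of Theorem \ref{main} cannot be improved in any dimension.
\end{example}

\subsection{Adverse scaling matrices}

The sublevel sets of the next function are bounded by many smoothly joined faces, which move inwards one after another. They push the iterates along a very long curve on a sphere centred at $x^*$. A small scaling is enough to keep the iterates close to this curve. In this subsection, $\mathcal O(\cdot)$ hides only absolute constants.

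\begin{example}\label{ex}
Let $P\ge4$ and $M\ge8$ be integers. Choose unit vectors $\omega_1,\dots,\omega_M\in\R^{\bar n}$, where $\bar n=\mathcal O(\log M)$, such that
\[
\omega_j^\top\omega_{j+1}=0,\qquad|\omega_j^\top\omega_l|\le\tfrac1{200}\quad(j\ne l).
\]
By Hoeffding's inequality and a union bound, normalized random sign vectors have these properties with positive probability if odd and even indices use disjoint halves of the coordinates.

Let $n=(P+1)\bar n+1$ and write $x=(x^0,\dots,x^P,\zeta)\in(\R^{\bar n})^{P+1}\times\R$. For $1\le j\le M$ and $0\le i\le P$, let $E_{ji}\in\R^n$ be the unit vector with $x^i=\omega_j$ and all other components zero. From now on, $i$ ranges over $0,\dots,P-1$. Put
\[
\xi_{ji}(x)=\sqrt P\,E_{ji}^\top x,\qquad b_j(x)=E_{jP}^\top x,\qquad q(x)=\frac{\|x\|^2-100^2}{3\cdot100^2},
\]
\[
K=\big\{x:\ \|x\|\le200,\quad\xi_{ji}\le b_j+1\ \text{for all }j,i,\quad b_j+b_l\le31\ \text{if }|j-l|\ge2\big\}.
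\]
The set $K$ is compact and convex, and $-\frac13\le q\le1$ on $K$. Let $\psi(v)=\sin v$ on $[0,\pi]$ and $\psi(v)=0$ elsewhere. Define
\[
\phi(v)=29-\int_0^v\psi(s)\,ds+\frac{\log(1+e^{-v})}{4P},\qquad a(v)=20+\frac{20}v-\sqrt{\frac vM}\quad(v\ge1),
\]
and extend $a$ to $v<1$ by its tangent line at $1$. Both functions have negative, Lipschitz derivatives. Moreover, $\phi>27$ everywhere, and $a(v)>17$ for $v\le5M$. With $v_{ji}(t)=\frac\pi2(Pt-Pj-i)$, consider the finite family $\{\ell_\iota\}$ of functions of $(x,t)$ given by
\[
\ell_{ji}=4P\big(\xi_{ji}+q-\phi(v_{ji}(t))\big),\qquad\ell_j=b_j+q-a(t-j),\qquad\ell_0=q+\frac tM-3 .
\]
Each $\ell_\iota$ satisfies $\partial_t\ell_\iota>0$ and tends to $-\infty$ as $t\to-\infty$. Also, $\ell_0\to\infty$ as $t\to\infty$. Hence the equation
\begin{equation}\label{impl}
\sum_\iota\ell_\iota(x,t)_+^2=1
\end{equation}
has a unique solution $t=F(x)$, and its left side is at most $1$ exactly when $t\le F(x)$. By the implicit function theorem, $F$ is continuously differentiable on $\R^n$, and
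\begin{equation}\label{grad}
-\nabla F(x)=\frac{\sum_\iota p_\iota\nabla_x\ell_\iota}{\sum_\iota p_\iota\,\partial_t\ell_\iota},\qquad\text{where }p_\iota(x)=\ell_\iota(x,F(x))_+ .
\end{equation}
\end{example}

\begin{proposition}\label{fun}
There is an absolute constant $C_0$ such that, whenever $M$ is large enough in terms of $P$, the function $f=-LF/(C_0M)$ satisfies {\rm(A2)} and is strongly quasiconvex with modulus $L/(90000\,C_0PM)$. Its minimizer is $x^*=0$, and $F(0)=13M/3$.
\end{proposition}

\begin{proof}
At $t=F(x)$, every $\ell_\iota$ is at most $1$. For $\ell_0$, this gives $F(x)\le M(4-q(x))\le13M/3$. At $(0,13M/3)$ we have $\ell_0=1$, and all other $\ell_\iota$ are negative. This proves the last assertion.

Each $\ell_\iota$ is a positive multiple of the sum of $q$, a linear function of $x$, and a function of $t$ with slope at most $6P$. Let $z=sx+(1-s)y$ with $s\in[0,1]$, and put
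\[
t=\min\{F(x),F(y)\},\qquad t'=t+\frac{s(1-s)\|x-y\|^2}{180000\,P}.
\]
Since $q(z)=sq(x)+(1-s)q(y)-s(1-s)\|x-y\|^2/30000$, we have
\[
\ell_\iota(z,t')\le s\,\ell_\iota(x,t)+(1-s)\ell_\iota(y,t)\quad\text{for every }\iota.
\]
The function $(\cdot)_+^2$ is convex and non-decreasing, so $F(z)\ge t'$. This is the stated strong quasiconvexity.

It remains to show that $\nabla F$ is $C_0M$-Lipschitz on $K$. As $K$ is convex, it suffices to bound the local Lipschitz constant at each $x\in K$. Put $t=F(x)$, and call $\ell_\iota$ \emph{active} if $\ell_\iota(x,t)\ge0$. Only active functions enter \eqref{grad} near $x$. Suppose that there are at most $\Lambda$ of them, that they satisfy
\[
\|\nabla_x\ell_\iota\|\le\Lambda,\qquad\|\nabla_x^2\ell_\iota\|\le\Lambda,\qquad W\le\partial_t\ell_\iota\le\Lambda W,
\]
and that the local Lipschitz constant of each $\partial_t\ell_\iota$ at $t$ is at most $Y$. By \eqref{impl}, $1\le\sum p_\iota\le\Lambda$. Hence $\|\nabla F(x)\|\le\Lambda/W$, and each $p_\iota$ has local Lipschitz constant at most $\Lambda+\Lambda^2$. Note that $\nabla_x\ell_\iota$ does not depend on $t$, and $\partial_t\ell_\iota$ does not depend on $x$. So the numerator and the denominator in \eqref{grad} have local Lipschitz constants at most $C_\Lambda$ and $C_\Lambda(W+Y/W)$, where $C_\Lambda$ denotes constants depending only on $\Lambda$. The denominator is at least $W$. By the quotient rule, the local Lipschitz constant of $\nabla F$ at $x$ is at most
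\begin{equation}\label{lip}
C_\Lambda\big(W^{-1}+YW^{-3}\big).
\end{equation}

If $\ell_j$ is active, then $b_j>16$. If $\ell_{ji}$ is active, then $b_j\ge\xi_{ji}-1>25$. By the constraints $b_j+b_l\le31$, the active functions involve at most two indices $j\ge1$, and these are consecutive.

\smallskip
\noindent{\sc Case 1:} Some $\ell_{ji}$ is active. Then $\ell_j\le1$ gives $a(t-j)>23$, so $t-j<7$. Hence $t<2M$, and $\ell_0$ is not active. Every index $l$ that occurs in an active function satisfies $t-l<8$. Thus $\Lambda$, $Y$ and $1/W$ can be bounded in terms of $P$ alone. The local Lipschitz constants of $\nabla F$ and of the $p_\iota$ are then at most a number $C_P$ depending only on $P$. We require $M\ge C_P$.

\smallskip
\noindent{\sc Case 2:} No $\ell_{ji}$ is active. Then at most three functions are active. For $1\le v\le5M$,
\[
|a'(v)|=\frac{20}{v^2}+\frac1{2\sqrt{vM}}\ge\frac1{5M},\qquad|a''(v)|\le\frac{2|a'(v)|}v\le8M|a'(v)|^3,
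\]
while $a'$ is constant for $v\le1$. In particular, $|a'(v)|$ and $|a'(v+1)|$ differ by a factor of at most $e^2$. If $\ell_0$ is active, then $t\ge2M$, so $|a'(t-j)|\le21/M$ for all $j$, while $\partial_t\ell_0=1/M$. We can therefore take an absolute constant for $\Lambda$, with $W\ge1/(5M)$ and $Y\le8M(\Lambda W)^3$. Then \eqref{lip} is $\mathcal O(M)$.
\end{proof}

We next define the curve. Fix a continuously differentiable function $\chi:\R\to[0,1]$ that equals $1$ on $[0,\frac54]$ and vanishes outside $(-\frac12,\frac32)$. Put $X=\phi+\psi/(4P)$. For $t\in[2,M-1]$, let
\[
\Gamma(t)=\sum_j\chi(t-j)\Big(30E_{jP}+\frac1{\sqrt P}\sum_iX(v_{ji}(t))E_{ji}\Big)+(0,\dots,0,\zeta(t)),
\qquad u(t)=\sum_{j,i}\psi(v_{ji}(t))E_{ji},
\]
where $\zeta(t)\ge0$ is determined by $\|\Gamma(t)\|=100$.

\begin{proposition}\label{curve}
Let $f$ be as in Proposition {\rm\ref{fun}}. There is $r\in(0,1]$, depending only on $P$, such that the following assertions hold on $[2,M-1]$.
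\begin{itemize}
\item[\rm(a)] The map $u$ is $\mathcal O(P)$-Lipschitz and $\|u(t)\|=1$. The curve $\Gamma$ is well defined and Lipschitz, and $\Gamma'(t)=-\frac\pi2\sqrt P\,u(t)+\mathcal O(1)$ for almost all $t$.
\item[\rm(b)] $F(\Gamma(t))=t$. The ball of radius $r$ about $\Gamma(t)$ lies in $K$, and on this ball
\[
0<\|\nabla F\|\le P^{-1/2},\qquad\frac{\nabla f}{\|\nabla f\|}=u(t)+\mathcal O(P^{-1/2}).
\]
\end{itemize}
\end{proposition}

\begin{proof}
(a) Call $j$ \emph{present} at time $t$ if $-\frac12<t-j<\frac32$. At most two indices are present, and they are consecutive. Hence the vectors $E_{ji}$ and $E_{jP}$ with $j$ present are orthonormal. For such $j$ we have $v_{ji}>-3\pi P/4$, which gives $0<X(v_{ji})<30$. So the sum over $j$ in $\Gamma(t)$ has norm at most $60$, and $\zeta(t)\ge80$.

The numbers $Pj+i$ run through consecutive integers, and $\psi(v_{ji})\ne0$ means $0<Pt-(Pj+i)<2$. Hence at most two terms of $u(t)$ are nonzero, and $\chi(t-j)=1$ for these terms. The identity $\sin^2+\cos^2=1$ gives
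\begin{equation}\label{one}
\sum_{j,i}\psi(v_{ji}(t))^2=1 .
\end{equation}
The assertions on $u$ follow. Since $X'=-\psi+\mathcal O(1/P)$, we have almost everywhere
\[
\frac d{dt}\big[\chi(t-j)X(v_{ji}(t))\big]=-\frac\pi2P\,\psi(v_{ji}(t))+\mathcal O(1).
\]
At most $2P$ pairs $(j,i)$ contribute. This proves the formula for $\Gamma'$ in all coordinates except the last. Finally, differentiating $\|\Gamma\|^2=100^2$ and using $\Gamma^\top u=\mathcal O(P^{-1/2})$ and $\zeta\ge80$, we get $\zeta'=\mathcal O(1)$.

(b) Consider the point $\Gamma(t)$, at which $q=0$. If $j$ is present, then
\[
\xi_{ji}=\chi(t-j)X(v_{ji})\le30\chi(t-j)=b_j,\qquad a(t-j)>30 .
\]
If $j$ is not present, then $|\xi_{ji}|\le0.3$ and $|b_j|\le0.3$. Thus every constraint defining $K$ holds with slack at least $0.4$. So $K$ contains a ball about $\Gamma(t)$ whose radius depends only on $P$.

At $(\Gamma(t),t)$, the same formulas show that $\ell_0$ and all $\ell_j$ are negative, and that $(\ell_{ji})_+=\psi(v_{ji})$. By \eqref{one}, $F(\Gamma(t))=t$. Formula \eqref{grad} becomes
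\[
-\nabla F(\Gamma(t))=\frac{\sqrt P\,u(t)+\big(\sum\psi(v_{ji})\big)\nabla q}{\frac\pi2P\sum\psi(v_{ji})|\phi'(v_{ji})|}.
\]
The second term of the numerator has norm less than $0.01$, and the sum in the denominator lies in $[1,2]$. So at $\Gamma(t)$ the gradient has the stated direction, and $0.3\le\sqrt P\,\|\nabla F\|\le0.7$.

By \eqref{one}, some $p_{ji}$ is at least $1/\sqrt2$ at $\Gamma(t)$. Along a segment in $K$ starting at $\Gamma(t)$, Case 1 of the preceding proof applies as long as this $p_{ji}$ is positive. There both $p_{ji}$ and $\nabla F$ are $C_P$-Lipschitz. Hence $p_{ji}$ stays positive up to the distance $1/(2C_P)$, and (b) follows for a sufficiently small $r$ depending only on $P$.
\end{proof}

\begin{theorem}\label{lower}
For every $\mu\in(1,2]$ there is $\gamma_0>0$ with the following property. For each $\gamma\in(0,\gamma_0]$, there are a problem \eqref{P} satisfying {\rm(A1)} and {\rm(A2)} in dimension $n\le C(\mu-1)^{-2}\log(1/\gamma)$ and a point $x_0\in K$ with $0<\|x_0-x^*\|^2\le C\Delta_0$ such that, however $\alpha_k$, $s_k$ and $\eta_k$ are picked in Algorithm {\rm\ref{alg}}, suitable matrices $\D_k\in\mathfrak D_\mu$ give
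\[
f(x_k)-f^*\ge\frac34\Delta_0\qquad\text{for all }k\le\frac{c(\mu-1)^2}{\gamma^2}.
\]
The constants $c$ and $C$ do not depend on $\mu$ or $\gamma$.
\end{theorem}

\begin{proof}
We use Example \ref{ex} with
\[
P=\Big\lceil\frac{C_*}{(\mu-1)^2}\Big\rceil,\qquad M=\Big\lfloor\frac L{90000\,C_0P\gamma}\Big\rfloor,
\]
where $C_*$ is a large absolute constant. For small $\gamma_0$, the number $M$ is as large as we wish in terms of $P$ and the fixed parameters. Proposition \ref{fun} then gives (A1) and (A2), and the dimension is as stated. Take $x_0=\Gamma(2)$. Then $\|x_0-x^*\|=100$ and $4L/C_0\le\Delta_0\le13L/(3C_0)$.

We first record a fact about scalings. If $e$ and $e'$ are unit vectors with $\|e-e'\|\le(\mu-1)/2$, then $\D e=e'$ for some $\D\in\mathfrak D_\mu$. Indeed, for $e\ne e'$ take $\D=I+\|e'-e\|Q$, where $Q$ is a reflection mapping $e$ to $(e'-e)/\|e'-e\|$. Its eigenvalues $1\pm\|e'-e\|$ lie in $[1/\mu,\mu]$ because $\mu\le2$.

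Let $h\in(0,P^{-2}]$ be small in terms of $P$, and put $t_l=2+lh$ for $0\le l\le(M-3)/h$. By Proposition \ref{curve}(a),
\begin{equation}\label{chord}
\Gamma(t_{l+1})-\Gamma(t_l)=-h\Big(\frac\pi2\sqrt P\,u(t_l)+\mathcal O(1)\Big).
\end{equation}
Suppose that an iterate lies within distance $h$ of $\Gamma(t_l)$, as $x_0$ does for $l=0$. Let $\Sigma$ be the segment from this iterate to $\Gamma(t_{l+1})$. By \eqref{chord}, its unit direction is $-u(t_l)+\mathcal O(P^{-1/2})$. For small $h$, the segment lies in the ball of radius $r$ about $\Gamma(t_l)$. If $C_*$ is large, Proposition \ref{curve}(b) and the fact above give, for each $x_k\in\Sigma$, a matrix $\D_k\in\mathfrak D_\mu$ such that $-\D_kg_k$ has the direction of $\Sigma$ and $\|\D_kg_k\|=\|g_k\|$. Moreover,
\begin{equation}\label{step}
s_{\max}\alpha_{\max}\|g_k\|\le\frac C{M\sqrt P}\le h
\end{equation}
for large $M$. Thus, while $x_k\in\Sigma$ is farther than $h$ from $\Gamma(t_{l+1})$, the point $x_k-\alpha_k\D_kg_k$ lies on $\Sigma\subseteq K$. It therefore equals $y_k$, and $x_{k+1}\in\Sigma$ as well. Once an iterate is within distance $h$ of $\Gamma(t_{l+1})$, we increase $l$ by one and repeat.

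There are at least $M/(2h)$ such stages. By \eqref{chord}, the iterates travel a distance of at least $h\sqrt P$ in each stage, provided that $C_*$ is large. By \eqref{step}, all stages together take at least
\[
cM^2P\ge\frac{c'}{P\gamma^2}\ge\frac{c''(\mu-1)^2}{\gamma^2}
\]
iterations. During these iterations, $F(x_k)\le M$ by Proposition \ref{curve}(b). Hence $f(x_k)-f^*\ge10L/(3C_0)\ge\frac34\Delta_0$.
\end{proof}

\begin{remark}
\begin{itemize}
\item[(a)] Suppose that an estimate $f(x_k)-f^*\le C\theta^k(\Delta_0+\|x_0-x^*\|^2)$ holds in all dimensions. Theorem \ref{lower} forces $1-\theta\le C'\gamma^2/(\mu-1)^2$ for small $\gamma$. This matches Theorem \ref{free} in both $\gamma$ and $\mu$.
\item[(b)] Fix $\mu\in(1,2]$. If $C_n\le\gamma^{-1/2}$, then Theorems \ref{main} and \ref{lower} contradict each other for small $\gamma$. So $C_n$ grows at least exponentially along the dimensions of the example.
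\item[(c)] In the example, $x^*$ is an interior point of $K$. During the iterations counted above, $d_k=-\alpha_k\D_kg_k$, so \eqref{DA} holds for them with $c_0=\alpha_{\min}/\mu$.
\end{itemize}
\end{remark}

\section{Conclusion}

The scaled gradient modified non-monotone method converges linearly for every smooth strongly quasiconvex problem with a closed convex feasible set, and no direction assumption is needed. In each fixed dimension, the worst-case value of $1-\theta$ is of order $\gamma$, whatever admissible scalings are used. Uniformly over all dimensions, it is of order $\gamma$ for $\mu=1$, and of order $\gamma^2/(\mu-1)^2$ for $\mu\in(1,2]$ and small $\gamma$.

These optimality statements concern Algorithm \ref{alg} with $L$ and its parameters fixed, and not arbitrary first-order methods. Two questions are left open. The first is the true growth of $C_n$: our proof gives $\log C_n\le n^{\mathcal O(n)}$, whereas the example gives only an exponential lower bound for $C_n$. The second is whether Theorem \ref{free} remains sharp when $\mu-1$ tends to zero like a power of $\gamma$.

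\end{document}
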